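# Optimal Ensemble Adversarial Defense with Any Number of Base Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles are widely used to defend against adversarial attacks. Deng and Mu proved that two multilayer perceptrons, combined by the average or the max rule, have a lower expected 0-1 loss than one on ambiguous pairs of examples. They left larger ensembles, other architectures and other combiners open. We address all three questions. The direct extension is false: both rules can lose to a single classifier with three members, and their loss can tend to one as the ensemble grows. We introduce the *stump combiner*, which has no parameters and is the max rule when there are two members. It beats a single classifier at every ensemble size, and its loss decays exponentially. The guarantee holds for any architecture and extends to white-box adversarial risk. For at least three classes and any positive attack radius, our bound is the exact minimax risk over deterministic combiners at every ensemble size.

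## 1 Introduction

A small, deliberately chosen change to an input can alter the prediction of a neural network. The damage is measured by the adversarial risk

$$
R_{adv}(\mathbf f)=\mathbb E_{(\mathbf x,y)}\Big[\max_{\mathbf z\in\mathcal B(\mathbf x)}1[\hat y_{\mathbf f}(\mathbf z)\ne y]\Big],
$$

where $\mathcal B(\mathbf x)$ is the set of inputs available to the attacker. Many defenses lower this risk by making the classifier smooth. Smoothness has a cost: a classifier that is confident about one example gives the same label to nearby examples, including those from another class.

Deng and Mu [1] call two such examples an *ambiguous pair*, and use these pairs to explain why ensembles help. If one base classifier specializes in each example, and each is more confident where it is right than where it is wrong, then their combination classifies both examples correctly. Theorem 4.1 of [1] turns this observation into a strict reduction of the expected 0-1 loss. It covers two multilayer perceptrons (MLPs), the average and max combiners, and a success parameter of at least 42.5%. Its authors name the extension to more than two base classifiers as the most important next step, and their experiments use eight.

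The extension is not a matter of concentration. On an ambiguous pair, a wrong label can be as popular as the right one. Moreover, a base classifier that specializes in neither example can be wrong with arbitrarily high confidence. Thus neither the most frequent nor the most confident prediction is reliable.

We overcome this by fitting one threshold to the labels and confidences reported by the members. Suppose each member specializes in each example with probability at least $q>1/3$. We show that the loss of the resulting ensemble is at most $\rho_N(q)$, the error of identifying the light face of a three-sided die with probabilities $(q,q,1-2q)$ from $N$ rolls (Theorem 4.1). The two polynomials compared in the proof in [1] turn out to be $\rho_1$ and $\rho_2$. We then show that no deterministic combiner guarantees a smaller adversarial risk (Theorem 5.1), and that the average and max rules have no such guarantee (Proposition 5.2).

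## 2 Related Work

**Ensemble Adversarial Defense:** The closest work is [1], from which we take ambiguous pairs, the acceptability condition and the two-member argument. We know of no earlier extension of its theorem to more members. Yang et al. [2] give necessary conditions and sufficient conditions for the robustness of smooth weighted and max-margin ensembles, in terms of gradients and confidence margins. Zhang et al. [3] construct robust ensembles by margin boosting. Neither work determines the optimal combiner or risk on ambiguous pairs.

**Ensemble Error Theory:** Theisen et al. [4] show that majority vote is no worse than the average member under a competence condition. Mattei and Garreau [5] show, under regularity conditions, that the error of an average eventually decreases with ensemble size if its limiting prediction is correct, and increases otherwise. In our setting, most members can be wrong on each example, and so can the limiting average. Fixed combiners are compared by Kittler et al. [6], and following the more confident of two judges is studied by Koriat [7].

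**Proof Techniques:** Decision stumps are classical learners [8]. Here a stump is fitted to the members' outputs at a single test input. Selecting the least probable multinomial cell was studied by Alam and Thompson [9]. Using Ramsey's theorem to make an algorithm depend only on the order of its inputs is an idea of Yao [10]. Lemma 4.5 uses the self-bounding property of smooth nonnegative losses [11]. We also use the standard Bhattacharyya and two-point testing bounds.

## 3 Notations and Preliminaries

Let $[C]=\{1,\dots,C\}$, and let $\Delta$ be the set of probability vectors on $[C]$. A classifier is a map $\mathbf h:\mathbb R^d\to\Delta$. Its *label* is $\hat y_{\mathbf h}(\mathbf z)=\arg\max_c h_c(\mathbf z)$, with a fixed rule for ties, and its *confidence* is $\max_c h_c(\mathbf z)$. The base classifiers $\mathbf h^1,\dots,\mathbf h^N$, also called members, are random elements of a family $\mathcal H$. All events are assumed measurable.

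A *combiner* is any map $\Delta^N\to[C]$. Applying it to the members' outputs gives the ensemble $\mathbf h_e$. The average and max combiners return a class maximizing $\sum_i h^i_c$ and $\max_i h^i_c$, respectively.

Fix $\varepsilon\ge0$ and let $\mathcal B(\mathbf x)=\{\mathbf z:\|\mathbf z-\mathbf x\|_\infty\le\varepsilon\}$. A classifier or ensemble $\mathbf f$ is *robust at* $(\mathbf x,y)$ if it predicts $y$ throughout $\mathcal B(\mathbf x)$. Its loss on a pair $a=((\mathbf x,y),(\mathbf x',y'))$ is

$$
\hat{\mathcal R}_\varepsilon(a,\mathbf f)=\tfrac12\,1[\mathbf f\text{ is not robust at }(\mathbf x,y)]+\tfrac12\,1[\mathbf f\text{ is not robust at }(\mathbf x',y')].
$$

For $\varepsilon=0$ this is the 0-1 loss. For $\varepsilon>0$ it is the loss against an attacker who knows every member and the combiner.

For $q\in[1/3,1/2]$, with the convention $0^0=1$, define

$$
\rho_N(q)=1-\frac13\sum_{n_1+n_2+n_3=N}\frac{N!}{n_1!\,n_2!\,n_3!}\;q^{\,N-\min_j n_j}\,(1-2q)^{\min_j n_j}. \tag{1}
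$$

The first values are $\rho_1=1-q$, $\rho_2=1-3q^2$ and $\rho_3=1-2q^2-3q^3$.

## 4 An Error Theory for Ensembles of Any Size

We state the main result first, and then give the definitions it uses.

**Theorem 4.1.** *Let $N\ge2$, $\varepsilon\ge0$ and $q\in(1/3,1/2]$. Let $A(D)$ be a set of ambiguous pairs (Definition 4.2), let $\mathbf h^1,\dots,\mathbf h^N$ be $q$-acceptable for it (Assumption 4.3), and let $\mathbf h_e$ be their ensemble under the stump combiner (Definition 4.4).*

*(a) The expected loss satisfies*

$$
\mathbb E_{a\sim A(D)}\mathbb E\big[\hat{\mathcal R}_\varepsilon(a,\mathbf h_e)\big]\le\rho_N(q)\le\Big(1-\big(\sqrt q-\sqrt{1-2q}\big)^2\Big)^N, \tag{2}
$$

*and $\rho_N(q)$ is strictly decreasing in $N$.*

*(b) Suppose the members are independent copies of a random classifier $\mathbf h$. Then*

$$
\mathbb E_{a\sim A(D)}\mathbb E\big[\hat{\mathcal R}_\varepsilon(a,\mathbf h_e)\big]<\mathbb E_{a\sim A(D)}\mathbb E\big[\hat{\mathcal R}_\varepsilon(a,\mathbf h)\big] \tag{3}
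$$

*under either of the following conditions:*

- *(i) for each pair, whenever $\mathbf h$ is a specialist for neither example, it is robust at neither;*
- *(ii) $q\ge2/5$, or $N=2$ and $q>1/\sqrt8$.*

We define ambiguity by its effect on predictions, so that no architecture is involved.

**Definition 4.2 (Ambiguous Pair).** A pair $((\mathbf x,y),(\mathbf x',y'))$ with $y\ne y'$ is *ambiguous at level* $\tau\in(1/2,1)$ if every $\mathbf h\in\mathcal H$ with $h_y\ge\tau$ on $\mathcal B(\mathbf x)$ predicts $y$ on $\mathcal B(\mathbf x')$, and the same holds with the two examples exchanged. We write $A(D)$ for a nonempty set of such pairs from a dataset $D$. Each pair may have its own level.

A classifier $\mathbf h\in\mathcal H$ is a *specialist for* $\mathbf x$ if

$$
h_y\ge\tau\ \text{ on }\mathcal B(\mathbf x),\qquad h_y<\tau\ \text{ on }\mathcal B(\mathbf x').
$$

Specialists for $\mathbf x'$ are defined symmetrically. A specialist for $\mathbf x$ predicts $y$ on both balls. It therefore has loss $1/2$, and it cannot also be a specialist for $\mathbf x'$.

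**Assumption 4.3 (Acceptable Members).** The members are *$q$-acceptable* if, for every pair in $A(D)$, each of its two examples and every $i$, the conditional probability given $\mathbf h^1,\dots,\mathbf h^{i-1}$ that $\mathbf h^i$ is a specialist for that example is at least $q$.

At either example, the specialists form a pattern: the right label appears above some confidence level, and one wrong label appears below it. Our combiner looks for the best fit to this pattern. To resolve ties, give each set $T\subseteq[N]$ the weight

$$
w(T)=|T|+\sum_{i\in T}2^{-i}.
$$

This weight is additive. Distinct sets have distinct weights, and a set with more elements is heavier.

**Definition 4.4 (Stump Combiner).** Let member $i$ report label $\ell_i$ and confidence $s_i$. A *stump* is a triple $(c,c',t)$ with $c\ne c'$ such that some member has $\ell_i=c$ and $s_i\ge t$. It *explains* the set

$$
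\{i:\ell_i=c,\ s_i\ge t\}\ \cup\ \{i:\ell_i=c',\ s_i<t\}.
$$

The combiner chooses a stump whose explained set has the largest weight, and returns its upper label $c$.

The output is well defined, because the heaviest explained set is unique and $c$ is the label of its most confident members. Only the thresholds $t\in\{s_1,\dots,s_N\}$ need to be tried, and neither $\tau$ nor $q$ is used. If all members report the same label, that label is returned. If $N=2$ and the members disagree, the more confident one is followed. So for $N=2$ the stump combiner is the max combiner.

Ambiguity follows from small loss curvature alone.

**Lemma 4.5.** *Let $\lambda>0$. Suppose that for every $\mathbf h\in\mathcal H$ the loss $L=-\ln h_y$ is continuously differentiable on $\mathbb R^d$ and satisfies $\|\nabla L(\mathbf z+\boldsymbol\delta)-\nabla L(\mathbf z)\|_2\le\lambda\|\boldsymbol\delta\|_2$ for all $\mathbf z\in\mathcal B(\mathbf x)$ and all $\boldsymbol\delta$. Suppose the same for $(\mathbf x',y')$, where $y'\neq y$. Then the pair is ambiguous at level $\tau$ whenever*

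$$
\|\mathbf x-\mathbf x'\|_2<\sqrt{2/\lambda}\,\Big(\sqrt{\ln2}-\sqrt{\ln(1/\tau)}\Big).
$$

All proofs and a toy example are in the appendix.

**Assumption Discussion.** The setting of [1] has $N=2$, $\varepsilon=0$, independent and identically distributed members, and $\tau=1/2+1/J$ for a control variable $J>2$. Its MLP requirement and distance bound are used only to derive the property in Definition 4.2. We differ on ties: the loss in [1] counts tied scores as correct, whereas we score the returned label and take the second specialist inequality to be strict. The additional condition in [1] on the scores of the remaining classes is not needed here.

The parameter $p\ge42.5\%$ has two meanings in [1], and Theorem 4.1 covers both.

- In the *statement* of its acceptability assumption, $p$ is the probability of each specialist event, so $q=p$. Condition (ii) lowers 42.5% to 40% for all $N$, and to 35.4% for $N=2$. It assumes nothing about non-specialists.
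- In its *proof*, each specialist event has probability $q=p-p^2/2$, and condition (i) is used. The polynomials obtained there are $\rho_1(q)=1-p+p^2/2$ and $\rho_2(q)=1-3p^2+3p^3-3p^4/4$. Our requirement $q>1/3$ reads $p>1-1/\sqrt3\approx42.26\%$.

For example, at $q=0.425$ the guaranteed loss falls from $\rho_2\approx0.458$ to $\rho_8\approx0.241$. Part (a) also allows members that have different architectures or are trained one after another.

## 5 Choosing the Ensemble Mechanism

Our lower bounds use only very simple problems. A *$q$-instance* consists of one ambiguous pair and independent, identically distributed members. Each member is a specialist for each example with probability exactly $q$, and otherwise misclassifies both examples. A $q$-instance satisfies Assumption 4.3 and condition (i), and a single classifier has expected loss $1-q$ on it.

### 5.1 Optimality of the Stump Combiner

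**Theorem 5.1.** *Let $C\ge3$, $N\ge1$ and $q\in[1/3,1/2]$.*

*(a) If $\varepsilon>0$, every combiner has expected loss at least $\rho_N(q)$ on some $q$-instance. The instance can be chosen with $\tau$ in any prescribed open subinterval of $(1/2,1)$, and with arbitrarily small loss curvature.*

*(b) Let $\varepsilon\ge0$ and fix $\tau\in(1/2,1)$. Every combiner, even one that is randomized and depends on $\tau$ and $q$, has expected loss at least $\rho_N(q)/2$ on some $q$-instance of level $\tau$.*

Combining Theorems 4.1 and 5.1, for $\varepsilon>0$, $C\ge3$, $q>1/3$ and every $N\ge2$,

$$
\min_{\text{combiner}}\ \sup_{q\text{-acceptable problems}}\ \mathbb E_{a\sim A(D)}\mathbb E\big[\hat{\mathcal R}_\varepsilon(a,\mathbf h_e)\big]=\rho_N(q).
$$

Moreover, $\rho_N(1/3)=2/3$ for all $N$, which is the loss of a single classifier on a $1/3$-instance. So for $\varepsilon>0$, the requirement $q>1/3$ under condition (i) cannot be relaxed by adding members or by choosing another deterministic combiner.

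### 5.2 Failure of the Average and Max Combiners

A change of combiner is necessary even without an attacker.

**Proposition 5.2.** *Let $C\ge3$, $\varepsilon=0$ and $q\in(1/3,1/2)$.*

*(a) On some $q$-instance, the max combiner has expected loss $1-(2^N-1)q^N$, which tends to $1$. If $q<1/\sqrt7$, this exceeds $1-q$ for every $N\ge3$.*

*(b) On some $q$-instance, the average of three members has expected loss greater than $1-q$. On another, the expected loss of the average tends to $1$ as $N\to\infty$.*

### 5.3 Using a Known Confidence Level

If the level $\tau$ is known exactly, strict improvement needs no threshold on $q$.

**Proposition 5.3.** *Suppose all pairs have the same level $\tau$. Let the members be independent copies of $\mathbf h$, be $q$-acceptable for some $q>0$, and satisfy condition (i). Follow the first member whose confidence is at least $\tau$, or member 1 if there is none. Then (3) holds for every $N\ge2$ and $\varepsilon\ge0$.*

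## 6 Conclusion, Limitation and Future Work

We have extended the error reduction on ambiguous pairs from two MLPs to any number of arbitrary classifiers, and from the 0-1 loss to adversarial risk. The stump combiner extends the two-member max rule and attains the minimax risk $\rho_N(q)$. The result of [1] for the two-member average is not subsumed by ours, and Proposition 5.2 shows that it fails for three members.

Exact optimality is proved for $C\ge3$, $\varepsilon>0$ and deterministic combiners that are not told $\tau$. For $\varepsilon=0$, for randomized combiners, or for known $\tau$, we determine the minimax risk only within a factor of two. As in [1], the guarantee concerns ambiguous pairs, and the comparison is with a single classifier drawn from the members' distribution. For $\varepsilon>0$, the specialist inequalities must hold throughout the attack regions. We report no experiments. Whether jointly trained ensembles satisfy Assumption 4.3 remains an empirical question.

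# Appendix

## A Proof of Theoretical Results

The argument splits the members into two groups of specialists and a remainder. Lemma A.1 shows that the stump combiner is correct whenever the remainder is the lightest group, whatever its members report. Lemma A.2 computes the probability of this event. For the lower bound, the attacker moves the remainder above or below the specialists in confidence, which makes three different problems conflict with one another.

### A.1 Supporting Lemmas and Their Proofs

**Lemma A.1.** *Let $[N]=S\sqcup S'\sqcup O$ and $y\ne y'$. Suppose $\ell_i=y$ and $s_i\ge\tau$ for $i\in S$, while $\ell_i=y'$ and $s_i<\tau$ for $i\in S'$. If*

$$
w(O)<\min\{w(S),w(S')\}, \tag{4}
$$

*then the stump combiner returns $y$.*

*Proof.* By (4), $S$ is nonempty, so $(y,y',\tau)$ is a stump. The members it leaves unexplained have weight at most $w(O)$.

Now let $(c,c',t)$ be a stump with $c\ne y$. If it explains a member of $S$, it does so below its threshold, which forces $c'=y$ and $t>\tau$. Every member of $S'$ then lies below the threshold and has label $y'\ne c'$, so none of them is explained. Hence this stump leaves all of $S$ or all of $S'$ unexplained. By (4), it is not chosen. ∎

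For $\omega\in[3]^N$, let $n_j=n_j(\omega)$ be the number of coordinates equal to $j$. For $q\in[1/3,1/2]$, define

$$
P_j(\omega)=(1-2q)^{n_j}q^{N-n_j},\qquad m_N=\sum_\omega\min\{P_1(\omega),P_2(\omega)\}.
$$

Thus $P_j$ is the law of $N$ rolls of a die whose light face is $j$. Since $1-2q\le q$, equation (1) says that

$$
1-\rho_N(q)=\frac13\sum_\omega\max_jP_j(\omega). \tag{5}
$$

**Lemma A.2.** *Place each $i\in[N]$ independently in $S$, $S'$ or $O$, with probabilities $q_1$, $q_2$ and $r=1-q_1-q_2$, where $0\le r\le\min(q_1,q_2)$. Let $b_N$ be the probability of (4), and put*

$$
a_N=b_N+\tfrac12\big(q_1^N+q_2^N\big).
$$

1. *We have $a_1=(q_1+q_2)/2$. If $r<\min(q_1,q_2)$, then $a_N$ is strictly increasing.*
2. *If $q_1=q_2=q$, then $a_N=1-\rho_N(q)$ and $\rho_N(q)\le m_N\le\big(1-(\sqrt q-\sqrt r)^2\big)^N$.*

*Proof.* Give the elements of $O$ the symbol $j$, and assign the other two symbols to $S$ and $S'$ in uniformly random order. With $\{j,k,l\}=[3]$, the resulting word has law

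$$
Q_j(\omega)=\tfrac12\,r^{n_j}\big(q_1^{n_k}q_2^{n_l}+q_2^{n_k}q_1^{n_l}\big).
$$

If $n_j\le n_k$, then $r^{n_j}q_i^{n_k}\ge r^{n_k}q_i^{n_j}$ for $i=1,2$, and so $Q_j(\omega)\ge Q_k(\omega)$.

If $\omega$ is not constant, its three blocks $\{i:\omega_i=j\}$ are distinct sets, so exactly one is lightest. That block has minimum size, and its symbol therefore maximizes $Q_j(\omega)$. If $\omega$ is constant, no block is strictly lightest and $\max_jQ_j(\omega)=(q_1^N+q_2^N)/2$. Summing over all words gives

$$
\sum_\omega\max_jQ_j(\omega)=\sum_{j=1}^3Q_j(\text{block }j\text{ is strictly lightest})+\tfrac32\big(q_1^N+q_2^N\big)=3a_N. \tag{6}
$$

For the first claim, $b_1=0$ because (4) requires both $S$ and $S'$ to be nonempty. Write $\omega k$ for the word $\omega$ extended by the symbol $k$. Since $\sum_kQ_j(\omega k)=Q_j(\omega)$,

$$
\sum_k\max_jQ_j(\omega k)\ge\max_jQ_j(\omega). \tag{7}
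$$

Suppose $r<\min(q_1,q_2)$ and take $\omega=(1,\dots,1)$. The right side of (7) is $\sum_kQ_2(\omega k)$, while

$$
Q_3(\omega2)=\tfrac12\big(q_1^Nq_2+q_2^Nq_1\big)>\tfrac r2\big(q_1^N+q_2^N\big)=Q_2(\omega2).
$$

So (7) is strict for this word. Summing (7) over $\omega$ and using (6) gives $a_{N+1}>a_N$.

For the second claim, $Q_j=P_j$, so (5) and (6) give $a_N=1-\rho_N(q)$. For three nonnegative numbers, their sum minus their maximum is at most the sum of their three pairwise minima. Hence, by symmetry,

$$
\rho_N(q)=\frac13\sum_\omega\Big(\sum_jP_j(\omega)-\max_jP_j(\omega)\Big)\le m_N\le\sum_\omega\sqrt{P_1(\omega)P_2(\omega)}=\big(q+2\sqrt{qr}\big)^N.
$$

Finally, $q+2\sqrt{qr}=1-(\sqrt q-\sqrt r)^2$ because $2q+r=1$. ∎

### A.2 Proof of Theorem 4.1

It suffices to treat one pair and then average over $A(D)$.

**Ensemble Classifier.** We first reduce to independent group assignments. Let $\pi_i,\pi_i'\ge q$ be the conditional probabilities, given the earlier members, that $\mathbf h^i$ is a specialist for $\mathbf x$ and for $\mathbf x'$. Let $U_1,\dots,U_N$ be independent uniform variables on $[0,1]$, independent of the members. Place $i$

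- in $S$ if $\mathbf h^i$ is a specialist for $\mathbf x$ and $U_i\le q/\pi_i$;
- in $S'$ if $\mathbf h^i$ is a specialist for $\mathbf x'$ and $U_i\le q/\pi_i'$;
- in $O$ otherwise.

Given $(\mathbf h^j,U_j)_{j<i}$, these outcomes have probabilities $q$, $q$ and $1-2q$. The assignments are therefore independent.

At every $\mathbf z\in\mathcal B(\mathbf x)$, members of $S$ report $y$ with confidence at least $\tau$, and members of $S'$ report $y'$ with confidence below $\tau$. Event (4) does not depend on $\mathbf z$, so by Lemma A.1 it implies that the ensemble is robust at $(\mathbf x,y)$. The disjoint event $S=[N]$ implies the same, by unanimity. The ensemble is thus robust at $(\mathbf x,y)$ with probability at least $b_N+q^N=1-\rho_N(q)$. The same holds at $(\mathbf x',y')$. The other assertions of part (a) follow from Lemma A.2.

**Single Classifier.** For part (b), let $q_1,q_2\ge q$ be the probabilities that $\mathbf h$ is a specialist for $\mathbf x$ and for $\mathbf x'$. Under condition (i), the expected loss of $\mathbf h$ is exactly $1-(q_1+q_2)/2$. In general, let $\alpha$ be the probability that $\mathbf h$ is robust at $(\mathbf x,y)$. A specialist for $\mathbf x'$ is wrong at $\mathbf x$, so $\alpha\le1-q$.

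**Risk Comparison.** We treat the two conditions separately.

**Case I: condition (i).** Let $S$ and $S'$ contain all the specialists for $\mathbf x$ and $\mathbf x'$, respectively. The assignments are independent, with probabilities $q_1$, $q_2$ and $r<1/3<\min(q_1,q_2)$. The ensemble is robust at both examples on event (4), at the first if $S=[N]$, and at the second if $S'=[N]$. By Lemma A.2, its expected loss is at most

$$
1-a_N<1-a_1=1-\tfrac12(q_1+q_2).
$$

**Case II: condition (ii).** Use the assignments from part (a). All members are robust at $(\mathbf x,y)$ with probability $\alpha^N$, and then so is the ensemble. This event is disjoint from (4), which requires $S'\ne\emptyset$. So the ensemble is robust at $(\mathbf x,y)$ with probability at least $b_N+\alpha^N$, and it suffices to prove

$$
b_N>\alpha-\alpha^N. \tag{8}
$$

For $N=2$, we have $b_2=2q^2$ and $\alpha-\alpha^2\le1/4$. Thus (8) holds whenever $q>1/\sqrt8$.

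For $N\ge3$ we may take $q=2/5$, since acceptability is preserved when $q$ is lowered. Then $r=1/5$ and $\alpha\le3/5$. To compute $b_N$, condition on the three group sizes. If $k$ nonempty groups tie for the smallest size, each is lightest with probability $1/k$, by symmetry. This gives the following values.

| $N$ | $b_N$ | value at $q=2/5$ | upper bound on $\alpha-\alpha^N$ |
|---|---|---|---|
| 3 | $6q^3+2q^2r$ | $0.448$ | $0.385$ |
| 4 | $14q^4+12q^3r$ | $0.512$ | $0.471$ |
| 5 | $30q^5+50q^4r$ | $0.5632$ | $0.523$ |
| 6 | $62q^6+150q^5r+30q^4r^2$ | $0.591872$ | $0.554$ |
| 7 | $126q^7+392q^6r+210q^5r^2$ | $0.6135808$ | $0.6$ |

The last column uses $\alpha-\alpha^3\le2/(3\sqrt3)$ and the fact that $\alpha-\alpha^N$ increases on $[0,3/5]$ for $N\ge4$. The sequence $b_N=a_N-q^N$ is increasing, so $b_N>3/5\ge\alpha$ for all $N\ge7$. This proves (8). The same argument applies at $(\mathbf x',y')$, and (3) follows. ∎

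### A.3 Proof of Lemma 4.5

Fix $\mathbf z\in\mathcal B(\mathbf x)$. Integrating the gradient bound along a segment gives

$$
0\le L(\mathbf z+\boldsymbol\delta)\le L(\mathbf z)+\langle\nabla L(\mathbf z),\boldsymbol\delta\rangle+\tfrac\lambda2\|\boldsymbol\delta\|_2^2 .
$$

Taking $\boldsymbol\delta=-\nabla L(\mathbf z)/\lambda$ shows that $\|\nabla L(\mathbf z)\|_2^2\le2\lambda L(\mathbf z)$. Substituting this bound back, for every $\boldsymbol\delta$,

$$
\sqrt{L(\mathbf z+\boldsymbol\delta)}\le\sqrt{L(\mathbf z)}+\sqrt{\lambda/2}\,\|\boldsymbol\delta\|_2 .
$$

Suppose $h_y\ge\tau$ on $\mathcal B(\mathbf x)$. Every $\mathbf z'\in\mathcal B(\mathbf x')$ equals $\mathbf z+(\mathbf x'-\mathbf x)$ for some $\mathbf z\in\mathcal B(\mathbf x)$. The distance condition gives $L(\mathbf z')<\ln2$, that is, $h_y(\mathbf z')>1/2$. Exchanging the two examples finishes the proof. ∎

### A.4 Proof of Theorem 5.1

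**Construction.** Let $\mathbf u(c,s)\in\Delta$ have entry $s$ at class $c$ and $(1-s)/(C-1)$ elsewhere. Choose $\mathbf x,\mathbf x'$ with disjoint balls. Choose a smooth, compactly supported $\varphi:\mathbb R^d\to[0,1]$ equal to $1$ on $\mathcal B(\mathbf x)$ and $0$ on $\mathcal B(\mathbf x')$.

Take $1/2<\sigma<\tau<1$ and an ordering $(y,y',c)$ of $\{1,2,3\}$. Label $\mathbf x$ by $y$ and $\mathbf x'$ by $y'$. Draw each member independently from the three classifiers

$$
\begin{aligned}
\mathbf g(\mathbf z)&=\mathbf u\big(y,\ \sigma+(\tau-\sigma)\varphi(\mathbf z)\big),\\
\mathbf g'(\mathbf z)&=\mathbf u\big(y',\ \tau-(\tau-\sigma)\varphi(\mathbf z)\big),\\
\mathbf g^\circ(\mathbf z)&=\mathbf u\big(c,\ v(\mathbf z)\big),
\end{aligned} \tag{9}
$$

with probabilities $q$, $q$ and $1-2q$. The function $v:\mathbb R^d\to(1/2,1)$ is specified below.

Each of these classifiers has a constant label, so the pair is ambiguous at level $\tau$. The first two are specialists for $\mathbf x$ and $\mathbf x'$, and the third misclassifies both examples. The six orderings therefore give six $q$-instances. In the instance $(y,y',c)$, the word $\omega\in[3]^N$ of member labels has law $P_c$.

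**Part (a).** Fix a combiner and a nondegenerate compact interval $I$ inside the prescribed interval. Consider levels $t_1>t_2>t_3$ in $I$, an ordering $(k_1,k_2,k_3)$ of $[3]$, and a word $\omega$. Record the combiner's output when every member $i$ with $\omega_i=k_j$ reports $\mathbf u(k_j,t_j)$.

Color the triple $\{t_1,t_2,t_3\}$ by the table of these outputs over all orderings and words. There are finitely many colors. Ramsey's theorem states that a finite coloring of the triples of an infinite set is constant on the triples of some infinite subset. In particular, there are levels $\theta_1>\theta_2>\theta_3>\theta_4$ in $I$ all of whose triples have the same table. Denote it by $G(k_1,k_2,k_3;\omega)$.

Since $\varepsilon>0$, there is a smooth, compactly supported $\psi:\mathbb R^d\to[0,1]$ that takes both values $0$ and $1$ on each of the two balls. In (9), set

$$
\tau=\theta_2,\qquad\sigma=\theta_3,\qquad v=\theta_4+(\theta_1-\theta_4)\psi .
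$$

Consider the instance $(y,y',c)$. At a point of $\mathcal B(\mathbf x)$ with $\psi=0$, the labels $(y,y',c)$ carry confidences $(\theta_2,\theta_3,\theta_4)$. At a point of $\mathcal B(\mathbf x)$ with $\psi=1$, the labels $(c,y,y')$ carry confidences $(\theta_1,\theta_2,\theta_3)$. Robustness at the first example therefore requires

$$
G(y,y',c;\omega)=G(c,y,y';\omega)=y. \tag{10}
$$

For the cyclically shifted instance $(y',c,y)$, the same requirement includes $G(y,y',c;\omega)=y'$, which contradicts (10). Among any two of the three cyclic shifts of an ordering, one is the shift of the other in this way. So for each $\omega$, the ensemble is robust at the first example in at most one of these three instances. By (5), its three probabilities of robustness sum to at most

$$
\sum_\omega\max_jP_j(\omega)=3\big(1-\rho_N(q)\big).
$$

The six orderings form two cyclic classes. Averaged over the six instances, the probability of failure at the first example is therefore at least $\rho_N(q)$. The same holds at the second example, with $y$ and $y'$ exchanged. Hence some instance has expected loss at least $\rho_N(q)$.

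Finally, $\varphi$ and $\psi$ are fixed functions with bounded first and second derivatives, and their coefficients in (9) are at most the length of $I$. As $I$ shrinks to an interior point of $(1/2,1)$, the Hessians of all the cross-entropy losses tend to zero uniformly. This proves the curvature claim.

**Part (b).** Use (9) with the given $\tau$, any $\sigma\in(1/2,\tau)$, and $v\equiv\tau$. It suffices to count errors at the centers of the balls.

At $\mathbf x$, the instances $(y,y',c)$ and $(c,y',y)$ give the combiner the same input for each $\omega$: labels $y$ and $c$ carry confidence $\tau$, and label $y'$ carries $\sigma$. Their correct answers differ. So, given $\omega$, the two error probabilities sum to at least $1$, even for a randomized combiner. The unconditional error probabilities therefore sum to at least

$$
\sum_\omega\min\{P_c(\omega),P_y(\omega)\}=m_N.
$$

This splits the six instances into three pairs, so their average error at $\mathbf x$ is at least $m_N/2$. At $\mathbf x'$, pair $(y,y',c)$ with $(y,c,y')$ instead. Some instance thus has expected loss at least $m_N/2$, which is at least $\rho_N(q)/2$ by Lemma A.2. ∎

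### A.5 Proof of Proposition 5.2

Let $\mu(s)=(Cs-1)/(C-1)$, the difference between the entry of $\mathbf u(c,s)$ at $c$ and each of its other entries. Use (9) with a constant $v>\tau$, and with $\sigma$ close enough to $\tau$ that $2\mu(\sigma)>\mu(\tau)$. By symmetry, it suffices to consider $\mathbf x$.

**Max Combiner.** The output is correct exactly when no member is $\mathbf g^\circ$ and at least one is $\mathbf g$. This has probability $(2^N-1)q^N$, which tends to zero. If $q<1/\sqrt7$, its value at $N=3$ is $7q^3<q$, and each further member multiplies it by at most $15q/7<1$.

**Average Combiner.** On these vectors, the average returns a class $k$ maximizing $\sum_{i:\ell_i=k}\mu(s_i)$. Let $N=3$. If at most one member is $\mathbf g$, then there is a copy of $\mathbf g^\circ$ or there are two copies of $\mathbf g'$. In either case $y$ loses. The accuracy is therefore at most

$$
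3q^2-2q^3=q-q(1-q)(1-2q)<q.
$$

For the limit, fix $t\in(1/C,1/2)$. Replace $\mathbf g^\circ$ by a classifier that reports $\mathbf u(y',t)$ at $\mathbf x$ and $\mathbf u(y,t)$ at $\mathbf x'$. It misclassifies both examples with confidence below $\tau$, so we still have a $q$-instance. At $\mathbf x$,

$$
\mathbb E[h_y(\mathbf x)-h_{y'}(\mathbf x)]=q\big(\mu(\tau)-\mu(\sigma)\big)-(1-2q)\mu(t).
$$

This is negative when $\sigma$ is close enough to $\tau$. By the law of large numbers, the probability that the average predicts $y$ tends to zero. ∎

### A.6 Proof of Proposition 5.3

Fix a pair, and let $q_1,q_2>0$ be its specialist probabilities. The rule is robust at $(\mathbf x,y)$ if member 1 is a specialist for $\mathbf x$. It is also robust there if member 1 is a specialist for $\mathbf x'$ and member 2 is a specialist for $\mathbf x$, since member 1 is then skipped throughout $\mathcal B(\mathbf x)$. These disjoint events have total probability $q_1+q_1q_2$. At the other example, the corresponding probability is $q_2+q_1q_2$.

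The expected loss is therefore at most $1-(q_1+q_2)/2-q_1q_2$. By condition (i), a single classifier has expected loss $1-(q_1+q_2)/2$. ∎

## B A Toy Example for Theorem 4.1

Let $C=3$, $y=1$, $y'=2$ and $\tau=0.6$. Suppose six members report the following vectors $\mathbf u(\ell_i,s_i)$ at $\mathbf x$.

| member | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| label $\ell_i$ | 3 | 1 | 1 | 2 | 2 | 2 |
| confidence $s_i$ | 0.95 | 0.66 | 0.62 | 0.58 | 0.56 | 0.55 |
| group | $O$ | $S$ | $S$ | $S'$ | $S'$ | $S'$ |

The max combiner returns class 3, and a plurality vote returns class 2. The average also returns class 2, since the sums of $\mu(s_i)$ for classes 1, 2 and 3 are $0.92$, $1.035$ and $0.925$. The stump $(1,2,0.62)$ explains five members, while every stump with a different upper label explains at most four. The stump combiner returns the correct class 1. By Lemma A.1, it would do so whatever member 1 reported.
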